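# Delay-Optimal Control in Fluid Models of n×n Input-Queued Switches Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluid models are the standard simplification of stochastic scheduling problems, and the input-queued switch looks like a favorable case for solving one exactly. We prove that no efficient exact solution exists. Our results hold with unit holding costs and at every fixed rational load in $(0,1)$, when the switch size is part of the input and numbers are written in binary. Deciding whether an optimal fluid control begins by serving a given queue is EXPTIME-hard, with or without discounting. Hence, unconditionally, no polynomial-time algorithm computes optimal schedules. There are switches in which every optimal control empties and refills one queue $2^{\Omega(\sqrt n)}$ times. Computing the optimal fluid cost to a prescribed number of bits is PSPACE-hard. So is computing the optimal discounted delay under Bernoulli arrivals to within one unit, when the initial backlog and discount factor are part of the input. These results concern exact or exponentially precise optimization and do not exclude good approximations.

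## 1 Introduction

An input-queued switch transmits packets along one matching of its input and output ports in each time slot. It is a basic model for routers and data center fabrics, and for scheduling under combinatorial constraints in general. Max-weight scheduling achieves maximum throughput [13, 19], and its backlog has the optimal order in heavy traffic when all ports are saturated [12]. Work on exact delay optimality has concentrated on the $2\times2$ switch [10].

A natural route to larger switches is the fluid model, which removes both randomness and integrality [1, 4]. Fluid control problems are continuous linear programs, for which Weiss [20] developed a finite simplex method. Fleischer and Sethuraman [7] gave an approximation scheme for draining fluid networks, and noted that optimal solutions of polynomial size were not known to exist. Lu, Squillante and Suk [11] formulated the fluid control problem for the $n\times n$ switch with linear costs. They proposed that it is solved by maximizing the cost-weighted departure rate at every state.

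Earlier hardness results leave room for such a solution. The EXPTIME-hardness theorem of Papadimitriou and Tsitsiklis [14] concerns stochastic multiclass networks with routing. Clearing a packet switch with minimum total delay is NP-hard, since it contains minimum sum edge coloring of bipartite graphs [8], but this depends on integrality. Parametric minimum-cost flows and minimum cuts can have exponentially many breakpoints [21, 3]. Closest to our work, Disser and Skutella [6] used a counting network to show that computing the average arrival time of an earliest arrival flow is NP-hard. Their problem has routing and transit times. The switch has neither: fluid makes one hop, all ports have the same speed, and the capacity constraints are totally unimodular.

In this paper, we show that the fluid control problem of [11] is nevertheless EXPTIME-hard, even with equal costs and arbitrarily light load. The hard instances have a control that minimizes the backlog at all times simultaneously, so the choice of discount rate plays no role. We also prove that optimal controls can require exponentially many pieces and that high-precision approximation is PSPACE-hard, in both the fluid and the stochastic model. These conclusions conflict with the optimality claim in [11], which we discuss in Section 3.5.

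All of the results follow from one embedding theorem: a switch can enforce an exponentially long sequence of linear constraints. The backlog is at least the total workload of any set of ports that share no queue in use. We arrange for the best such bound to run through a binary counter, and for a tie to occur at each integer time. A control that attains the bound must then satisfy prescribed conservation laws at those times. Memory comes from the fact that a queue cannot grow faster than its arrival rate.

Section 2 describes the models. Section 3 states the results and their ingredients, Section 4 contains the proofs, and Section 5 concludes.

## 2 Mathematical Models

### 2.1 Technical Preliminaries

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $|q|$ for the sum of the entries of a nonnegative vector $q$. For a vector $z$ on the arcs of a digraph, $\operatorname{div}z(x)$ is outflow minus inflow at node $x$. A *circulation* is a vector, of any signs, with zero divergence. A node set is *closed* if no arc enters it from outside. Input numbers are rational and written in binary unless stated otherwise.

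### 2.2 Stochastic Models

There is a queue $e$ for each pair of an input and an output port, with arrival rate $\lambda(e)\ge0$. The *slack* of port $P$ is $s_P=1-\sum_{e\ni P}\lambda(e)$, and the *load* is $\rho=\max_P(1-s_P)$. Queue lengths evolve as
$$Q_{t+1}=(Q_t-S_t)^++A_t,$$
where $S_t$ is a matching and the $A_t(e)$ are independent Bernoulli variables with means $\lambda(e)$. For $\gamma\in(0,1)$, let $V_\gamma(Q_0)$ be the infimum of $\mathbb E\sum_t\gamma^t|Q_t|$ over nonanticipating, possibly randomized policies.

### 2.3 Fluid Models

A *control* is a measurable family of doubly substochastic matrices $\mu_t$, that is, mixtures of matchings, whose *trajectory*
$$q_t=q_0+\lambda t-\int_0^t\mu_{t'}\,dt'$$
is nonnegative. The *workload* of port $P$ is $W_t(P)=\sum_{e\ni P}q_t(e)$. Setting $\mu_t=\lambda-\dot q_t$ shows that a nonnegative Lipschitz path is a trajectory if and only if, almost everywhere,
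$$\dot q_t(e)\le\lambda(e)\ \text{ for all }e,\qquad \dot W_t(P)\ge-s_P\ \text{ for all }P.\tag{1}$$
The *nominal workload* is $\bar W_t(P)=W_0(P)-s_Pt$. The difference $\iota_t(P)=W_t(P)-\bar W_t(P)\ge0$ is the cumulative idleness of $P$.

### 2.4 Fluid Model Optimal Control Problems

For $\beta\ge0$, let
$$J_\beta(q_0)=\inf\int_0^\infty e^{-\beta t}|q_t|\,dt,$$
where the infimum is over controls. For $\beta>0$ this is the problem of [11] with all costs equal to one. A control attaining the infimum is *$\beta$-optimal*. A control is *pathwise optimal* if it minimizes $|q_t|$ for every $t$.

## 3 Complexity of Optimal Control

We first state the main results, and then the embedding theorem and its two components. Throughout, $\rho\in(0,1)$ is a fixed rational number.

### 3.1 Main Results

**Theorem 3.1.** *For every language in EXPTIME there is a polynomial-time map from words to a switch of load $\rho$, an initial state, and a queue $e^*$ with $\lambda(e^*)>0$, with the following properties. A piecewise constant, pathwise optimal control exists. For every $\beta\ge0$, every $\beta$-optimal control and every $t\in[0,1]$,*
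$$\int_0^t\mu_{t'}(e^*)\,dt'\ \begin{cases}\ge2\lambda(e^*)t&\text{if the word is in the language},\\ =0&\text{otherwise}.\end{cases}$$

Since $\mathrm P\ne\mathrm{EXPTIME}$ [9], no polynomial-time algorithm computes the initial service rates of an optimal control, or even decides which of them are positive.

**Remark.** Exponential time suffices whenever a pathwise optimal control exists. The least backlog reachable at time $t$ is the value of a linear program with parameter $t$, so its breakpoints can be listed in exponential time. By (1), the states at those breakpoints can be found from one linear program of exponential size and then interpolated.

**Theorem 3.2.** *For all large $n$ there is an $n\times n$ instance of load $\rho$ and encoding length polynomial in $n$ in which, for every $\beta\ge0$, every $\beta$-optimal control empties and refills one particular queue $2^{\Omega(\sqrt n)}$ times.*

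**Theorem 3.3.** *Fix $\beta\ge0$. Given a switch of load $\rho$, a state $q$, and an integer $L$ in unary, computing $J_\beta(q)$ to within $2^{-L}$ is PSPACE-hard under polynomial-time Turing reductions.*

**Corollary 3.4.** *Given a switch of load $\rho$, a state $Q_0$ and a discount factor $\gamma$, all in binary, computing $V_\gamma(Q_0)$ to within $1$ is PSPACE-hard under the same reductions.*

### 3.2 Linear Chains

For $k\ge1$, let $\nu(k)$ be the exponent of the largest power of two dividing $k$, and put $\nu(0)=*$.

**Definition 3.5.** A *chain* consists of integers $d,N\ge1$ and systems $\mathcal R_*,\mathcal R_0,\dots,\mathcal R_N$ of linear inequalities in $(\xi,\xi')\in\mathbb R^d\times\mathbb R^d$. Coefficients are integers written in unary, and right-hand sides are rational. Each of $\mathcal R_0,\dots,\mathcal R_N$ includes $\xi'(1)=\xi(1)$. We call coordinate 1 the *flag*.

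A *solution from* $a\in[-1,1]^d$ is a sequence $\xi_{-1}=a,\xi_0,\dots,\xi_{2^N}$ in $[-1,1]^d$ such that $(\xi_{k-1},\xi_k)$ satisfies $\mathcal R_{\nu(k)}$ for $0\le k\le2^N$. An *$\eta$-solution* may leave the box and may violate each inequality by at most $\eta$.

**Proposition 3.6.**

*(a) For every language in EXPTIME, a word can be mapped in polynomial time to a chain that has a solution from $0$. In every such solution, $\xi_0(1)=1$ if the word is in the language, and $\xi_0(1)=-1$ otherwise.*

*(b) A quantified 3-CNF formula with $N$ variables can be mapped in polynomial time to a chain that has a solution from $0$. From $(1,0,\dots,0)$, the chain has a solution if the formula is true, and has no $4^{-N-2}$-solution if it is false.*

The next theorem embeds any chain in a switch. Each step of the chain occupies $p$ units of time, and we write $K=p(2^N+1)$.

**Theorem 3.7.** *From a chain one can compute in polynomial time a switch of load $\rho$, numbers $p$, $C\ge1$ and $\kappa\in(0,1)$, queues $e^*,e^1,\dots,e^d$ with $\lambda(e^*)=\kappa$, and, for any given rational $a\in[-1,1]^d$, a state $q^a$. There is a function $\Phi$ of bounded support, independent of $a$, such that the following hold for trajectories from $q^a$.*

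1. *Every trajectory satisfies $|q_t|\ge\Phi(t)$ for all $t\ge0$.*
2. *If the chain has a solution from $a$, some piecewise linear trajectory satisfies $|q_t|=\Phi(t)$ for all $t\ge0$.*
3. *If a trajectory satisfies $|q_t|\le\Phi(t)+\kappa\eta$ for $t=0,\dots,K$, the chain has a $C\eta$-solution from $a$.*
4. *If $|q_t|=\Phi(t)$ for all $t$, there is a solution with $q_{(k+1)p}(e^i)=\kappa(1+\xi_k(i))$ for all $k$ and $i$. For $t\le1$, the service received by $e^*$ during $[0,t]$ is at least $2\kappa t$ if $\xi_0(1)=1$, and is zero if $\xi_0(1)=-1$.*

### 3.3 Flows with Limited Growth

The first component turns a chain into a sequence of flows. Give the integer time $t=kp+j$, with $1\le j\le p$ and $0\le k\le2^N$, the *type* $f(t)=(j,\nu(k))$. Put $f(0)=(0,*)$. There are only $O(pN)$ types.

Consider a digraph $H$ with a growth limit $r(e)$ on each arc and a node vector $b_f$ for each type $f$. An *$\eta$-run* is a sequence of arc vectors $z_0,\dots,z_K\ge0$ with
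$$z_t-z_{t-1}\le r,\qquad \|\operatorname{div}z_t-b_{f(t)}\|_\infty\le\eta.$$

**Proposition 3.8.** *From a chain one can compute in polynomial time $p\ge2$, $C\ge1$, a simple digraph $H$, limits $r\ge0$, zero-sum vectors $b_f$, and arcs $e^1,\dots,e^d$. From $a$ one can compute a vector $0\le z^a\le C$ with divergence $b_{f(0)}$. For runs with $z_0=z^a$:*

*(a) A solution from $a$ yields a $0$-run with entries at most $C$.*

*(b) An $\eta$-run yields a $C\eta$-solution from $a$. A $0$-run yields a solution with $z_{(k+1)p}(e^i)=1+\xi_k(i)$.*

*(c) Some node $x^*$ meets only two arcs $e^\uparrow,e^\downarrow$, both outgoing and with growth limit $1$. The number $b_f(x^*)$ is positive and independent of $f$. In a $0$-run, $z_1-z_0$ equals $\xi_0(1)$ on $e^\uparrow$ and $-\xi_0(1)$ on $e^\downarrow$.*

*The number $p$ and the size of $H$ depend only on $d$, the largest absolute coefficient, and the largest number of inequalities in one system.*

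This is similar in spirit to the universality of three-way transportation polytopes [5].

### 3.4 The Clock

The second component singles out the times of each type, using only data that are affine in $t$. It is a parametric cut problem with exponentially many breakpoints, as in Carstensen [3], with added ties at prescribed instants.

Let $T_l=2^lp$ for the *digits* $l=0,\dots,N-1$. For each index $g$, either a digit or a type, define:

| $g$ | $\theta_g$ | $I_g$ | $\varepsilon_g$ |
|---|---|---|---|
| digit $l$ | $T_l+\frac12$ | digits greater than $l$ | $\frac14$ |
| type $(j,i)$, $0\le i\le N$ | $2^ip+j$ | digits greater than $i$ | $0$ |
| type $(j,*)$ | $j$ | empty | $0$ |

The set of times of type $f$ is then
$$\Theta_f=\Big\{\theta_f+\sum_{l\in I}T_l:\ I\subseteq I_f\Big\}.$$
Let $\chi_f(t)$ be the linear interpolation, between integers, of the indicator of $\Theta_f$. Note that $\sum_f\chi_f\le1$ and $1-\chi_f(t)\le\operatorname{dist}(t,\Theta_f)$.

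Each index has a *rising* variable $u_g\in\{0,1\}$ and a *falling* variable $v_g\in\{0,1\}$. Put
$$\alpha_g=t-\theta_g-\varepsilon_g-\sum_{l\in I_g}T_l(1-v_l),\qquad
\alpha'_g=\theta_g-\varepsilon_g-t+\sum_{l\in I_g}T_lu_l.$$
Given $D\ge0$, set $L_f=\lceil D\rceil+1$ for types. For digits, in increasing order, set $L_l=1+4T_l\sum_{g:\,l\in I_g}L_g$. These integers have polynomially many bits. Define
$$F_t(u,v)=\sum_gL_g(u_g\alpha_g+v_g\alpha'_g),\qquad \varphi(t)=\max_{u,v}F_t(u,v).$$

**Proposition 3.9.**

*(a) For every $t\ge0$, the maximum of $\hat F_t=F_t+D\sum_f(1-\chi_f(t))u_fv_f$ is also $\varphi(t)$.*

*(b) If $t\in\Theta_f$, some maximizer of $F_t$ has $u_f=v_f=1$.*

### 3.5 Relationship with the Flow Maximization Policy

A rate matrix that maximizes the departure rate can be found by linear programming. Theorem 3.1 is therefore incompatible with the optimality theorem of [11]. The gap in that proof concerns the costate. Proposition 2.4 of [11] requires it to be continuous. The constructed costate tends to zero at the end of each scheduling interval, and in general jumps there.

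A small example confirms this. Take $\lambda=0$ and one unit of fluid in each of the queues $(1,1),(2,1),(2,2),(3,2)$. Serving $(1,1)$ and $(3,2)$ first maximizes the departure rate and empties the switch at time 3. Serving all four queues at rate $1/2$ gives the same backlog on $[0,1]$ and a smaller one on $(1,3)$. For any fixed $\beta$, slightly raising the costs of $(1,1)$ and $(3,2)$ makes the first choice the unique maximizer while leaving it suboptimal.

## 4 Proofs of Main Results

### 4.1 Proof of Proposition 3.6

**(a)** We first express the computation as an iteration $x_k=(Mx_{k-1})^+$, using the stack encoding of Siegelmann and Sontag [17]. Exponentially long piecewise linear iterations were also used by Balaji et al. [2] to prove hardness for finite-horizon Markov decision processes.

Given the word, construct a deterministic machine of polynomial size with two binary stacks. It starts with empty stacks, writes the word, decides membership in exponential time, and then stays in its accepting or rejecting state.

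Encode a stack $a_1a_2\cdots a_h$, top first, by $s=\sum_i(2a_i+1)4^{-i}\in[0,1)$. Its nonemptiness bit is $(4s)^+-(4s-1)^+$, and its top bit is $\tau=(4s-2)^+-(4s-3)^+$. The candidate next values are $s$, $(s+1)/4$, $(s+3)/4$ and $4s-2\tau-1$, all at most 1. A configuration consists of the two stack values, the indicators of the control states, and a constant coordinate 1.

One machine step takes four layers. Each is a linear map followed by positive parts, and copies forward the values needed later.

1. Compute $(4s-i)^+$ for $i=0,1,2,3$ and each stack.
2. For each transition rule compute its indicator, $(\text{sum of its five conditions}-4)^+$. The conditions specify the control state and the two bits of each stack.
3. For each rule and stack compute $(\text{indicator}+\text{candidate value}-1)^+$.
4. Sum over rules to obtain the next configuration.

Arrange the layers in a block-cyclic $m\times m$ matrix $M$, whose entries are bounded multiples of $1/4$. Let $x^{\rm in}$ hold the initial configuration in its first block and zeros elsewhere. The iterates from $x^{\rm in}$ lie in $[0,4]^m$. For a polynomially large $N\ge2$, a designated coordinate $x_{2^N}(\mathrm{acc})$ is the membership bit.

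We force this iteration by linear constraints, using complementary slackness. Let $\epsilon=1/(4\lceil\sum_{i,j}|M_{ij}|\rceil)$. The chain state is $(y,x,\pi,g)$, with flag $y$. For $1\le k\le 2^N$, impose
$$x_k\ge0,\quad x_k\ge Mx_{k-1},\quad 0\le\pi_k\le2,\quad 0\le\pi_{k-1}\le\mathbf 1+\epsilon M^{\mathsf T}\pi_k,$$
$$g_{k-1}=\mathbf 1\cdot x_k+\epsilon g_k,\qquad y_k=y_{k-1}.$$
The system $\mathcal R_*$ imposes $x_0=x^{\rm in}$ and $g_0=\pi_0\cdot Mx^{\rm in}$. The system $\mathcal R_N$, used only at $k=2^N$, also imposes $\pi_k=0$, $g_k=0$ and $y_k=2x_k(\mathrm{acc})-1$.

In any solution, telescoping gives
$$\sum_{k=1}^{2^N}\epsilon^{k-1}\Big[\pi_{k-1}\cdot(x_k-Mx_{k-1})+x_k\cdot(\mathbf 1+\epsilon M^{\mathsf T}\pi_k-\pi_{k-1})\Big]=g_0-\pi_0\cdot Mx_0.\tag{2}$$
The right side is zero and every product on the left is nonnegative, so every product vanishes. If $x_k(i)>0$, then $\pi_{k-1}(i)=1+\epsilon(M^{\mathsf T}\pi_k)(i)\ge1/2$, and hence $x_k(i)=(Mx_{k-1})(i)$. Thus $x_k=(Mx_{k-1})^+$, and the flag is correct.

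Conversely, take the true iterates and define $\pi$ and $g$ backward from zero. Set $\pi_{k-1}(i)=1+\epsilon(M^{\mathsf T}\pi_k)(i)$ if $x_k(i)>0$, and $\pi_{k-1}(i)=0$ otherwise. Then $0\le\pi\le2$ and $0\le g\le8m$. The left side of (2) vanishes, which gives the constraint on $g_0$.

Dividing $x,\pi,g$ by $8m$ puts this solution in the unit box. After clearing denominators, all coefficients are polynomially bounded integers.

**(b)** Let the variables be $b_0,\dots,b_{N-1}$, with $b_0$ quantified innermost. The chain evaluates the formula depth first, handling the assignment with binary value $k-1$ at step $k$. Its coordinates are the flag, the $b_l$, stored values $m_l$, and temporary values $c_0,\dots,c_N$.

Every system copies the flag, and $\mathcal R_*$ sets $b'=0$. The system $\mathcal R_i$ imposes the following.

- $c'_0\le1$, and $c'_0$ is at most the sum of the literals of each clause, evaluated at $b$.
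- For $l<i$: $c'_{l+1}\le\min(m_l,c'_l)$ if $b_l$ is universal, and $c'_{l+1}\le\min(1,m_l+c'_l)$ if it is existential.
- If $i<N$: $m'_i=c'_i$ and $b'_i=1$; $b'_l=0$ for $l<i$; and $m_l,b_l$ are copied for $l>i$.
- If $i=N$: $c'_N$ is at least the flag.

The intended value of $c_l$ at step $k$, for $l\le\nu(k)$, is the truth value with $b_0,\dots,b_{l-1}$ quantified and the other variables set as in $k-1$. For $l<\nu(k)$, the corresponding value with $b_l=0$ was stored in $m_l$ at step $k-2^l$ and has been copied since. The intended values therefore give a solution if the flag is 0 or the formula is true.

Consider an $\eta$-solution and put $\eta'=2^{N+1}\eta$. The flag and the bits used in any step are within $\eta'$ of their intended values, and storing a value changes it by at most $\eta'$. Hence $c_l$ exceeds its intended value by at most $E_l$, where $E_0=4\eta'$ and $E_{l+1}=2E_l+2\eta'$. If the flag starts at 1 and the formula is false, then
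$$1\le E_N+2\eta'=6\cdot2^N\eta'=12\cdot4^N\eta.$$
This fails for $\eta=4^{-N-2}$. ∎

### 4.2 Proof of Proposition 3.8

**Registers.** We use registers with values in $[-1,1]$. At each time step, some registers are *released* and may take new values, while the others keep theirs. A *test* then requires the sum of a specified set of registers to lie in a specified interval. The trivial test has the empty set and the interval $[0,0]$.

Let $C_0$ be the largest absolute coefficient of the chain. For each of the $2d$ variables in $(\xi,\xi')$, take $C_0$ positive and $C_0$ negative registers. The first positive register of $\xi(i)$ is the *state register* $X_i$. Initially $X=a$ and all other registers are zero. Round $k$ has five stages.

1. Release all registers except the state registers.
2. For each variable, test that each of its positive registers and each of its negative registers sum to zero.
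3. Test each inequality of $\mathcal R_{\nu(k)}$, representing a coefficient $c$ by $|c|$ registers of the appropriate sign.
4. Release the state registers.
5. For each $i$, test that $X_i$ and a negative register of $\xi'(i)$ sum to zero.

Use the trivial test at time 0 and in stages 1 and 4. Pad stage 3 with trivial tests so that all rounds have the same length $p$. The sequences of values that $X$ can take at the ends of the rounds are exactly the solutions of the chain. The release pattern has period $p$, and the test at time $t$ depends only on $f(t)$.

**Circulations.** Take a ground node, a hub node, and a node for each register. Let $U$ be at least the number of registers and at least the absolute value of every right-hand side. Use $-U$ as the lower end of each one-sided test.

We constrain circulations $y_t$ by bounds $\ell_t\le y_t\le h_t$ and allowances $|y_t-y_{t-1}|\le\delta_t$, as follows.

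| Arc | Bounds | Allowance |
|---|---|---|
| ground to register | $[-1,1]$ | $2$ when released, otherwise $0$ |
| register to hub | $[-1,1]$ if tested, otherwise $[0,0]$ | $2U$ |
| register to ground | $[0,0]$ if tested, otherwise $[-1,1]$ | $2U$ |
| hub to ground | the test interval | $2U$ |

The first arc carries the register's value, and the last carries the tested sum. So these constraints describe the register program exactly.

Let $Y$ be the first positive register of $\xi'(1)$. In series with the arc from ground to $Y$, insert a *special arc* with constant bounds $[-1,1]$ and constant allowance 1. This excludes no solution, because $Y$ moves from 0 to $\xi_0(1)$ in the first step and never changes again.

**The digraph $H$.** For each arc, let $\bar\delta$ be its average allowance over a round. Define
$$o_0=U+2Up,\qquad o_t=o_{t-1}+\bar\delta-\delta_t.$$
Then $o_t\ge U$, and $o_t$ has period $p$. Replace the arc, say from $A$ to $B$, by a path with three new nodes:
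$$A\xrightarrow{\ y_t-\ell_t\ }\bullet\xleftarrow{\ o_t-y_t\ }\bullet\xrightarrow{\ o_t+y_t\ }\bullet\xleftarrow{\ h_t-y_t\ }B.$$
The labels define $z_t$. Give the outer arcs growth limit $2U$ and the inner arcs growth limit $\bar\delta$.

Let $\omega_t$ be the vector of labels when $y_t=0$. It depends only on $f(t)$, so we may set $b_{f(t)}=\operatorname{div}\omega_t$. A vector $z_t$ has this divergence exactly when it arises from a circulation $y_t$ through the labels.

Nonnegativity on the outer arcs is equivalent to the bounds on $y_t$. The growth limits on the inner arcs are equivalent to the allowance. The remaining nonnegativity and growth constraints follow from the bounds. Let $z^a$ correspond to the initial registers, and let $e^i$ be the first arc of the path that carries $X_i$. This proves (a) and the exact part of (b). For (c), take the middle node and the two inner arcs of the special arc, for which $o_t$ is constant.

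Finally, consider an $\eta$-run. Since $H$ is connected, we can correct each divergence along a spanning tree, changing each arc by at most $\eta_1=|V(H)|\eta$. The resulting circulations violate bounds by at most $\eta_1$ and allowances by at most $2\eta_1$. Thus a held register drifts by at most $2p\eta_1$ within a round. With $m$ registers, each test fails by at most $(m+1)\eta_1$.

Let $\xi_k$ be the value of $X$ at the end of round $k$. Each inequality on $(\xi_{k-1},\xi_k)$ follows from polynomially many tests and holds within that one round. Its violation is therefore at most $C\eta$, for a suitable $C$ computable in polynomial time. ∎

### 4.3 Proof of Proposition 3.9

Let $l$ be a digit. Changing $u_l$ from 0 to 1 changes $F_t$, and also $\hat F_t$, by $L_l\alpha_l$ plus a term of absolute value less than $L_l/4$. Hence every maximizer of either function satisfies
$$\alpha_l\ge\tfrac14\Rightarrow u_l=1,\qquad \alpha_l\le-\tfrac14\Rightarrow u_l=0,\tag{3}$$
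and likewise for $\alpha'_l$ and $v_l$.

**(a)** Take a maximizer of $\hat F_t$. For every index $g$,
$$\alpha_g+\alpha'_g=-2\varepsilon_g-\sum_{l\in I_g}T_l(1-u_l-v_l).$$
By (3) and downward induction, $u_l+v_l\le1$ for every digit. Consequently $\alpha_f+\alpha'_f\le0$ for every type $f$.

Both $|\alpha_f|$ and $|\alpha'_f|$ are at least $\Delta=\operatorname{dist}(t,\Theta_f)$, so one of $\alpha_f,\alpha'_f$ is at most $-\Delta$. If $\Delta>0$ and $u_f=v_f=1$, switching off the corresponding variable increases $\hat F_t$ by at least $(L_f-D)\Delta>0$, a contradiction. If $\Delta=0$, then $\chi_f(t)=1$. So all the added terms vanish at the maximizer. Since $\hat F_t\ge F_t$, the two maxima agree.

**(b)** If $I_f$ is empty, then $\alpha_f=\alpha'_f=0$. Otherwise $t=kp+j$ with $1\le k<2^N$ and $1\le j\le p$. We claim that in every maximizer, $u_l=1-v_l$ is binary digit $l$ of $k$.

Suppose this holds for the higher digits, and put $\tau=(k\bmod2^{l+1})p+j$. Then
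$$\alpha_l=\tau-T_l-\tfrac34,\qquad \alpha'_l=T_l+\tfrac14-\tau.$$
If digit $l$ is 1 then $\tau\ge T_l+1$, and otherwise $\tau\le T_l$. In both cases (3) proves the claim.

It follows again that $\alpha_f=\alpha'_f=0$. The variables $u_f,v_f$ occur in no other term, so both can be set to 1. ∎

### 4.4 Proof of Theorem 3.7

#### 4.4.1 A network with affine demands

Apply Proposition 3.8. For each node $x$ of $H$ and each type $f$, put
$$\sigma(x)=\max\big(0,\max_fb_f(x)\big),\qquad D(x,f)=\sigma(x)-b_f(x)\ge0.$$
The sum $D=\sum_xD(x,f)=\sum_x\sigma(x)$ does not depend on $f$. Use this $D$ in the clock.

When expanded, $F_t$ has linear terms and products. Each product involves one rising and one falling variable, and has a positive constant coefficient. Following the classical reduction to closed sets [15, 16], we form a digraph $G$ with node *demands* $w_t$. It contains:

- a node for each clock variable, whose demand is its linear coefficient in $F_t$;
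- a *product node* for each product, whose demand is its coefficient, with an incoming arc from each of its two variables;
- the digraph $H$, with demand $-\sigma(x)$ at $x$;
- an *outlet* $(x,f)$ for each node $x$ of $H$ and each type $f$, with demand $D(x,f)$ and incoming arcs from $x$, $u_f$ and $v_f$.

The demand of $u_g$ has slope $L_g$ in $t$, and that of $v_g$ has slope $-L_g$. All other demands are constant.

A maximizer of $F_t$ gives a closed set $S^0_t$ of total demand $\varphi(t)$, consisting of the variables and products equal to 1. For $t\in\Theta_f$, choose the maximizer as in Proposition 3.9(b). Then
$$S^1_t=S^0_t\cup V(H)\cup\{\text{outlets of type }f\}$$
is also closed and has total demand $\varphi(t)$.

For a flow $z\ge0$ on $G$, define its *shortage*
$$\Psi_t(z)=\sum_x\big(w_t(x)+\operatorname{div}z(x)\big)^+.$$
Summing over $S^0_t$ shows that $\Psi_t(z)\ge\varphi(t)$.

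Choose an integer $t^*\ge K+1$, with polynomially many bits, at which two conditions hold. Every rising node has nonnegative demand. Every falling node has demand at most minus the total demand of all product nodes and outlets.

#### 4.4.2 Flows of minimum shortage

Suppose the chain has a solution from $a$. We construct a piecewise linear flow $z_t$ with $\Psi_t(z_t)=\varphi(t)$ on $[0,t^*]$.

On $H$, take the $0$-run, extend it by zero at integers beyond $K$, and interpolate linearly. Its divergence is $\sum_f\chi_f(t)b_f$. Send $\chi_f(t)D(x,f)$ from $x$ to the outlet $(x,f)$. The total divergence at $x$ is then $\sigma(x)\sum_f\chi_f(t)\le\sigma(x)$, so $H$ has no shortage.

Meet the remaining demand of each product node and outlet exactly, by splitting it between its two clock nodes. Only clock nodes can now have a shortage, and
$$\Psi_t(z)=\max_{\zeta\in[0,1]^{\text{clock nodes}}}\ \sum_x\zeta(x)\big(w_t(x)+\operatorname{div}z(x)\big).$$
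By the minimax theorem, the minimum over splits equals the maximum over $\zeta$ of
$$\sum_xw_t(x)\zeta(x)+\sum J\min(\zeta(u),\zeta(v)).$$
Here the second sum runs over product nodes and outlets, with remaining demand $J$ and clock nodes $u,v$. Rounding $\zeta$ at a common uniform threshold preserves this expression in expectation. Its maximum is therefore attained at a binary point, where it equals $\hat F_t$. By Proposition 3.9(a), some split has shortage $\varphi(t)$.

Choose such a split at every integer and every breakpoint of $\varphi$ in $[0,t^*]$, and interpolate linearly. Between these knots $\varphi$ is affine, while $\Psi$ is jointly convex in $(t,z)$. So the shortage remains $\varphi(t)$.

We fix the choices at the two ends. At time 0 we compute a split by linear programming. This defines $z_0$ for every $a$, whether or not a solution exists. At time $t^*$ we assign all remaining demand to falling nodes. The shortage is then the total demand of the rising nodes, which is a value of $F_{t^*}$, so this split is optimal.

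The knots have denominators at most $8\sum_gL_g$, so they are at least $(8\sum_gL_g)^{-2}$ apart. Flows on $H$ are at most $C$, and every other flow is at most the demand of its head. Hence we can compute, without knowing $a$ or the solution, a number $\Lambda\ge1$ with polynomially many bits that bounds:

- all $L_g$ and $r(e)$;
- all $|w_t(x)|$ and $z_t(e)$ on $[0,t^*]$;
- the Lipschitz constants of all $z_t(e)$.

#### 4.4.3 The switch

Let $E$ be the number of arcs of $G$, and put
$$\epsilon=\tfrac14\min(\rho,1-\rho),\qquad \kappa=\frac{\epsilon}{\Lambda(E+1)},\qquad s=1-\rho+\kappa\max_gL_g.$$
Each node $x$ of $G$ receives an input port $x^{\rm i}$, an output port $x^{\rm o}$, and a *diagonal queue* $(x^{\rm i},x^{\rm o})$. Each of these two ports also has a *spill queue* joining it to a private port on the other side. Each arc $(x,x')$ becomes the queue $(x^{\rm i},x'^{\,\rm o})$. Thus $n=2|V(G)|$. All other queues have zero arrival rate and are empty.

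We prescribe the nominal workloads by
$$\bar W_t(x^{\rm o})-\bar W_t(x^{\rm i})=\kappa w_t(x),\tag{4}$$
and by setting one of the two equal to $t^*+1-st$. That port is $x^{\rm o}$ for falling nodes and nodes of $H$, and $x^{\rm i}$ for all other nodes. Thus the ports $u_g^{\rm o}$ and $v_g^{\rm i}$ must have slack $s-\kappa L_g$, and all other nonprivate ports must have slack $s$.

Give arrival rate $\kappa r(e)$ to each arc of $H$, rate $\kappa\Lambda$ to each other arc, and rate zero to each diagonal queue. Choose the spill rates to produce the required slacks. Each spill rate is at least $\rho-\epsilon\ge\epsilon$. A private port has at least the slack of the port to which it is joined. The load is therefore exactly $\rho$.

A flow $z$ at time $t\le t^*$ determines a state as follows.

- Arc queues hold $\kappa z$.
- The spill queue at $x^{\rm o}$ holds $\kappa(w_t(x)+\operatorname{div}z(x))^+$.
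- The spill queue at $x^{\rm i}$ holds $\kappa(w_t(x)+\operatorname{div}z(x))^-$.
- The diagonal queue brings the workload of $x^{\rm i}$ to its nominal value.

By (4), the workload of $x^{\rm o}$ is then nominal too. For flows bounded by $\Lambda$, each diagonal queue holds at least $1-3\epsilon>0$. Let $q^a$ be the state determined by $z_0$.

#### 4.4.4 The lower bound: part 1

Define
$$\Phi(t)=\sum_x\bar W_t(x^{\rm i})+\kappa\varphi(t),\qquad 0\le t\le t^*.$$
For any trajectory from $q^a$, put
$$A_t(x)=\iota_t(x^{\rm i})+q_t(\text{spill at }x^{\rm o}),\qquad B_t(x)=\iota_t(x^{\rm o})+q_t(\text{spill at }x^{\rm i}).$$
Both are nonnegative. Regard the arc queues as a flow on $G$. Subtracting the two workloads of $x$ and using (4) gives
$$\kappa w_t(x)+\operatorname{div}q_t(x)=A_t(x)-B_t(x).\tag{5}$$

For a closed set $S$, select the ports $x^{\rm o}$ with $x\in S$ and $x^{\rm i}$ with $x\notin S$. No queue in use has two selected ports. The queues with none are the spill queues of unselected ports and the arcs leaving $S$. If $S$ has total demand $\varphi(t)$, adding the selected workloads gives
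$$|q_t|-\Phi(t)=\sum_{x\notin S}A_t(x)+\sum_{x\in S}B_t(x)+\sum_{e\text{ leaving }S}q_t(e).\tag{6}$$
Taking $S=S^0_t$ proves part 1 on $[0,t^*]$.

Let $\mathcal P$ be the ports selected for the closed set of all rising nodes. For $t>t^*$, define $\Phi(t)=\sum_{P\in\mathcal P}\bar W_t(P)^+$. This is a lower bound because $W_t(P)\ge\bar W_t(P)^+$. The function $\Phi$ has bounded support and does not depend on $a$.

#### 4.4.5 Attaining the bound: part 2

On $[0,t^*]$, use the states determined by the flows of Section 4.4.2. Their backlog is
$$\sum_x\bar W_t(x^{\rm i})+\kappa\Psi_t(z_t)=\Phi(t).$$
We check (1). Arc queues respect their arrival rates, by the growth limits on $H$ and the choice of $\Lambda$ elsewhere. Spill queues change at speed at most $\epsilon$, which respects their arrival rates and the slacks of their private ports. Diagonal queues have derivative at most $-(1-\rho)+2\epsilon<0$. Every nonprivate port has its nominal workload. So this path is a trajectory.

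At time $t^*$, every diagonal queue holds $t^*+1-st^*$, and every nonempty queue has exactly one port in $\mathcal P$. The only nonempty arc queues run from falling nodes to product nodes and outlets, at most one into each.

From then on, let each $P\in\mathcal P$ reduce its queues one at a time, diagonal first, at net rate $s_P\le s$. Hold all other queues constant. The backlog is $\Phi(t)$, and it remains to check the ports outside $\mathcal P$.

Private ports have sufficient slack. Every other port outside $\mathcal P$ has slack $s$. Among these, only the output port of a product node or outlet can have two nonempty queues. Its diagonal queue drains at rate $s$. That queue therefore empties no later than the diagonal queue of the falling node, and so before the arc between them starts to drain. Hence (1) holds throughout.

#### 4.4.6 Recovering the chain: parts 3 and 4

Fix $t\in\Theta_f$, a node $x$ of $H$, and its outlet $c=(x,f)$. Add (5) for $x$ and $c$. Writing $\operatorname{div}_H$ for divergence within $H$, we obtain
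$$\begin{aligned}\operatorname{div}_Hq_t(x)-\kappa b_f(x)={}&\big[A_t(x)+A_t(c)+q_t(u_f,c)+q_t(v_f,c)\big]\\&-\Big[B_t(x)+B_t(c)+\sum_{f'\ne f}q_t\big(x,(x,f')\big)\Big].\end{aligned}$$
Every term of the first bracket appears in (6) for $S^0_t$. Every term of the second appears in (6) for $S^1_t$. Both brackets thus lie between 0 and $|q_t|-\Phi(t)$.

Also $q_t(e)-q_{t-1}(e)\le\lambda(e)=\kappa r(e)$ on $H$. Under the hypothesis of part 3, the restriction of $q_t/\kappa$ to $H$ is therefore an $\eta$-run. Proposition 3.8(b) gives part 3 and the first claim of part 4.

Now suppose $|q_t|=\Phi(t)$ for all $t$, and let $e^*=e^\downarrow$. We use Proposition 3.8(c). If $\xi_0(1)=-1$, then $e^\downarrow$ grows by $\kappa=\lambda(e^\downarrow)$ during $[0,1]$, so it receives no service.

If $\xi_0(1)=1$, the same holds for $e^\uparrow$, so $q_t(e^\uparrow)=q_0(e^\uparrow)+\kappa t$ on $[0,1]$. Since $x^*\notin S^0_t$, equation (6) gives $A_t(x^*)=0$. Then (5) gives
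$$q_t(e^\uparrow)+q_t(e^\downarrow)\le\kappa\sigma(x^*)=q_0(e^\uparrow)+q_0(e^\downarrow).$$
Hence $q_t(e^\downarrow)\le q_0(e^\downarrow)-\kappa t$, which requires service of at least $2\kappa t$. ∎

### 4.5 Proof of Theorems 3.1 and 3.2

If a chain has a solution, parts 1 and 2 of Theorem 3.7 give a pathwise optimal control of finite cost. Trajectories are continuous and $e^{-\beta t}>0$, so every $\beta$-optimal control attains $\Phi$ at all times. Theorem 3.1 now follows from part 4 and Proposition 3.6(a).

For Theorem 3.2, take $d=2$ and $a=(0,1)$, and let every system be $\xi'(1)=\xi(1)$, $\xi'(2)=-\xi(2)$. Then $p$ and the size of $H$ are absolute constants. There are $O(N)$ clock nodes and outlets and $O(N^2)$ product nodes, so $n=O(N^2)$. By part 4, the queue $e^2$ alternates between $0$ and $2\kappa$ at the ends of the $2^N+1$ rounds. Adding unused ports covers every large $n$. ∎

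### 4.6 Proof of Theorem 3.3

Deciding quantified 3-CNF formulas is PSPACE-complete [18]. Apply Proposition 3.6(b) and Theorem 3.7. Let $q$ and $q'$ be the states for $a=0$ and $a=(1,0,\dots,0)$. The bound $\Phi$ is always attained from $q$, and it is attained from $q'$ if the formula is true.

Suppose the formula is false, and put $\eta_0=\kappa4^{-N-2}/C$. By part 3, every trajectory from $q'$ exceeds $\Phi$ by more than $\eta_0$ at some integer $t_0\le K$. The backlog of any trajectory is $n$-Lipschitz, and hence so is $\Phi$. Therefore
$$|q_t|-\Phi(t)\ge\eta_0/2\qquad\text{for }t_0\le t\le t_0+\eta_0/(4n).\tag{7}$$

For $R>0$, the map $q_t\mapsto Rq_{t/R}$ is a bijection between trajectories from $q_0$ and from $Rq_0$. Take $R=1/(K+1)$, which moves the interval in (7) into $[0,1]$. Then $J_\beta(Rq')-J_\beta(Rq)$ is zero if the formula is true, and at least $e^{-\beta}R^2\eta_0^2/(8n)$ if it is false. Two evaluations to polynomially many bits distinguish these cases. ∎

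### 4.7 Proof of Corollary 3.4

Keep $q$, $q'$ and $\eta_0$ from Section 4.6. Let $R$ be a positive integer for which $Rq$ and $Rq'$ are integral. Put
$$T=R(K+1),\qquad \gamma=1-1/T,\qquad Z=\sum_{t\ge0}\gamma^tR\,\Phi(t/R).$$

Under any policy, the linear interpolation of $\mathbb EQ_t$ is a fluid trajectory. So $V_\gamma(Rq)$ and $V_\gamma(Rq')$ are both at least $Z$. If the formula is false, (7) and $\gamma^T\ge1/4$ give
$$V_\gamma(Rq')\ge Z+R^2\eta_0^2/(32n).$$

Conversely, suppose a trajectory $q_t$ from $Q_0$, with control $\mu_t$, attains $R\Phi(t/R)$. In slot $t$, use an independent random matching with mean $\int_t^{t+1}\mu_{t'}dt'$. Lindley's recursion gives
$$Q_t(e)\le q_t(e)+1+2\max_{t'\le t}|M_{t'}(e)|,$$
where $M(e)$ is the centered process of arrivals minus offered services. It is a martingale whose increments have variance at most $1/2$. Doob's inequality gives $\mathbb EQ_t(e)\le q_t(e)+1+3\sqrt t$. Summing, and using $\sum_t\gamma^t\sqrt t\le T^{3/2}$, we obtain
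$$V_\gamma(Q_0)\le Z+4n^2T^{3/2}.$$

Choose $R$, with polynomially many bits, so that $R^2\eta_0^2/(32n)>8n^2T^{3/2}+4$. Then $V_\gamma(Rq')-V_\gamma(Rq)$ is at most $4n^2T^{3/2}$ if the formula is true, and exceeds $4n^2T^{3/2}+4$ if it is false. Two evaluations to within 1 decide the formula. ∎

## 5 Conclusions

The fluid model of an input-queued switch can encode exponential-time computation, with unit costs and at any fixed rational load below one. Its optimal schedules cannot be computed in polynomial time, its optimal controls can have exponentially many pieces, and its value is PSPACE-hard to compute to high precision. The last conclusion extends to discounted delay in the stochastic switch.

Our instances use many ports and finely tuned arrival rates. They leave open the exact complexity when there are no arrivals or when all data are written in unary. They also say nothing against approximation schemes whose running time is polynomial in the reciprocal of the error, such as that of [7].
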